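\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Vhat}{\widehat V}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Replacing a Finite-Step Control Lyapunov Function by an Ordinary One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time nonlinear systems for which a norm is a finite-step control Lyapunov function (CLF) of length $M$, and ask what it costs to obtain an ordinary, one-step CLF. The CLF is normalized to decrease by the norm of the state. It may be evaluated by any deterministic procedure that uses $S$ precomputed bits and $T$ model evaluations. We construct piecewise-linear plants, all stabilized by one linear two-step feedback, for which ordinary CLFs with polynomially bounded values on the unit sphere need $(S+1)(T+1)$ exponential in the dimension in the worst case. We then treat unconstrained Lipschitz plants whose input is stored in the state, a class which contains $x^+=f(x)+Bu$ up to feedback equivalence. For these we give a closed formula for an ordinary CLF with $S=0$ and $T=M-1$. If the plant's Lipschitz constant and the overshoot, contraction factor and input-error tolerance of the blocks are fixed, the Lipschitz constant of this CLF is $2^{O(M)}$ in every dimension. This order is optimal: below $2^{cM}$, for an absolute constant $c>0$ and large $M$, the worst-case cost is again exponential in the dimension. Related lower bounds hold for static feedback, for shorter blocks and, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for plants given by polynomial-size neural networks. A variant of the formula gives sum-separable CLFs for exponentially stabilizable networks of the second class on all bounded-degree graphs.
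\end{abstract}

\section{Introduction}
We determine how much is gained by certifying stability over a block of $M$ steps. Noroozi~\cite{Noroozi2026} builds approximate dynamic programming (ADP) around a finite-step control Lyapunov function (fs-CLF), whose decrease at the end of each block is a hard constraint. The approach rests on the converse theorems of~\cite{Geiselhart2014,Noroozi2020}, by which any norm is an fs-CLF for an exponentially stabilizable system once $M$ is large.

The main question is whether this advantage is real. For a system without inputs it is small: if $V$ decreases after $M$ steps of the map $g$, then $\sum_{k<M}V\circ g^k$ decreases at every step~\cite{Geiselhart2014}, and this function costs only $M-1$ model evaluations. For a system with inputs, an ordinary control Lyapunov function (CLF) and a stabilizing static feedback also exist~\cite{Kellett2004}. The known constructions, however, pass through an optimal control problem. It has been unclear whether this detour can be avoided. If it cannot, then applying whole input blocks is a source of computational power even when the state is measured exactly.

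Existing representations that avoid the curse of dimensionality rely on additional structure. Gr\"une~\cite{Gruene2021} uses a small-gain condition to obtain separable Lyapunov functions. Sperl et al.~\cite{SperlCLF} study the existence of separable CLFs in continuous time. Optimal value functions have separable approximations under a decaying sensitivity property~\cite{Sperl2025}. This property is known for linear-quadratic problems, and a version for the zero solution holds for a class of nonlinear problems~\cite{GrueneSperl2026}. Convexity is used in~\cite{Gruene2025}. Our discrete-time formulas need none of these conditions, and they do not attempt to approximate the value function.

Known lower bounds concern other tasks. Chow and Tsitsiklis~\cite{Chow1989} bound the effort of computing a value function, and~\cite{Blondel2000} surveys the hardness of deciding stability and stabilizability. Neither excludes a short certificate found by unlimited offline work. Ahmadi and Jungers~\cite{Ahmadi2016} bound from below the degree or the number of pieces of Lyapunov functions for switched systems. Dong et al.~\cite{Dong2020} count linear pieces of optimal value functions and policies. In contrast, we allow every representation, every kind of offline training, and online simulation of the model. The closest comparison that we know is in propositional planning, where B\"ackstr\"om and Jonsson~\cite{Backstrom2012} study the size of reactive and sequential representations of plans.

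We prove three results, whose constants are defined in Section~\ref{sec:prelim}. First, for general Lipschitz plants, there is an exponential gap already between $M=2$ and $M=1$, for CLFs of polynomial height (Theorem~\ref{thm:two}). Second, for unconstrained Lipschitz plants whose input is stored in the state, an ordinary CLF has a closed formula (Theorem~\ref{thm:formula}). A variant is separable on every bounded-degree network and has a near-optimal greedy feedback (Theorem~\ref{thm:network}). Third, the formula has slope $2^{O(M)}$ when the remaining constants are fixed, and an exponential slope is the unavoidable price of a cheap CLF in this class (Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}). The lower bounds are worst-case results for plants built for the purpose. They use no unproved hypothesis, except in Section~\ref{sec:relu}.

Three ideas are borrowed. We reduce to Yao's lower bound for inverting a permutation with advice~\cite{Yao1990}. We store symbols in the digits of a real state, as in~\cite{Siegelmann1995}. Finally, we select the itinerary of an expanding map by a small change of its initial value, as in the control of chaos~\cite{Hayes1993}.

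\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $\N^*=\{1,2,\ldots\}$, $\Sigma=\{-1,1\}$ and $t_+=\max\{t,0\}$. The maximum norm is $\norm{\cdot}$ and the Euclidean norm is $\norm{\cdot}_2$. Lipschitz constants refer to $\norm{\cdot}$, except in Section~\ref{sec:network}. Signs, absolute values and products of vectors are taken componentwise, $\one$ is the vector of ones, and $\underline y=\min_i|y_i|$. The vector $[y]_t$ is obtained by clipping each entry of $y$ to $[-t_+,t_+]$. The map $(y,t)\mapsto[y]_t$ is $1$-Lipschitz, and it preserves the signs of $y$ when $t>0$.

\subsection{System description and normalized finite-step CLFs}
Consider the plant
\begin{equation}\label{eq:sys}
x(k+1)=g(x(k),u(k)),\qquad x(0)=\xi,
\end{equation}
where $g:\R^n\times\R^m\to\R^n$ is continuous and $g(0,0)=0$. A block of length $K$ is a sequence $\bu=(u_0,\ldots,u_{K-1})$ of inputs.

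\begin{definition}\label{def:clf}
A function $W:\R^n\to[0,\infty)$ is an \emph{fs-CLF of length $K$ and height at most $C$} if $W(\xi)\le C\norm{\xi}$ for all $\xi$ and every $\xi$ admits a block such that
\begin{equation}\label{eq:clf}
W(x(K))+\sum_{k=0}^{K-1}\norm{x(k)}\le W(\xi).
\end{equation}
It is an \emph{ordinary CLF} if $K=1$. It has \emph{slope at most $\Lambda$} if it is $\Lambda$-Lipschitz.
\end{definition}

Inequality~\eqref{eq:clf} gives $W(\xi)\ge\norm{\xi}$. A bound on the slope is also a bound on the height. Continuity is not required unless a slope is specified.

\begin{remark}
Definition~\ref{def:clf} normalizes the definition in~\cite{Noroozi2026,Noroozi2020} for linear comparison functions. Suppose $c_1\norm{x}\le V(x)\le c_2\norm{x}$, and suppose the blocks satisfy $\norm{x(k)}\le b\norm{\xi}$ and $V(x(K))\le\rho V(\xi)$ with $\rho<1$. Then $W=bKV/(c_1(1-\rho))$ satisfies~\eqref{eq:clf}. A function with quadratic bounds is covered through its square root.
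\end{remark}

\begin{definition}\label{def:controller}
A \emph{controller of length $K$ with $B$ bits of memory} acts at the times $0,K,2K,\ldots$. It maps the state and a $B$-bit string, initially zero, to a block and a new string. A \emph{static feedback} has $K=1$ and $B=0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The controller \emph{settles in $C$ steps} if, for every $\xi\ne0$, there is $k\le C$ with $\norm{x(k)}<\norm{\xi}$.
\item It has \emph{sensitivity at most $\Lambda$} if, for every $\xi\ne0$ and all errors $\norm{e(j)}\le\norm{\xi}/\Lambda$ added to the inputs, there is $k\le\Lambda$ such that $\norm{x(k)}<\norm{\xi}$ and $\norm{x(j)}\le\Lambda\norm{\xi}$ for all $j\le k$.
\end{enumerate}
\end{definition}

These are weak consequences of exponential stability and exponential input-to-state stability, respectively. In all lower bounds, $C$ and $\Lambda$ are positive integers.

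\subsection{Offline storage and online model evaluations}
\begin{definition}\label{def:scheme}
An \emph{$(S,T)$-scheme} for a family of plants is a deterministic procedure which receives a string $\theta\in\{0,1\}^S$ and an argument, evaluates $g$ at no more than $T$ adaptively chosen points, and returns a value. All other computation is free. The scheme \emph{computes} a function $W$ for the plant $g$ if, for some $\theta$ depending on $g$, it returns $W(x)$ to within $1/8$ at every $x$. It computes a controller if, for some such $\theta$, it returns the output of that controller.
\end{definition}

A lookup table, a fitted polynomial or a trained network has $T=0$. A predictive controller whose solver is initialized from the current state and which knows the plant only through evaluations has $S=0$. Online lookahead with a learned terminal cost uses both resources.

\begin{problem}
Suppose that a multiple of the norm is an fs-CLF of length $M$ for every plant in a family. Find the values of $S$ and $T$ for which one scheme computes an ordinary CLF, or a stabilizing static feedback, for every plant in the family.
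\end{problem}

We say that a procedure \emph{inverts} a permutation $\pi$ of $\Sigma^d$ if, on every argument $\zeta\in\Sigma^d$, it evaluates $\pi$ at $\pi^{-1}(\zeta)$. The following bound goes back to~\cite{Yao1990}. We include a standard proof to fix the constants.

\begin{lemma}\label{lem:yao}
Consider $J$ deterministic procedures, each making at most $Q\ge1$ evaluations of $\pi$ per argument. If every permutation of $\Sigma^d$ is inverted by one of them, then $2^d<4Q(1+\log_2J)$.
\end{lemma}
\begin{proof}
Put $k=\lfloor2^d/(4Q)\rfloor$. It suffices to show $k\le\log_2J$, so assume $k\ge1$. Fix a procedure and draw $\pi$ uniformly. Run the procedure $k$ times, each time on the first $\zeta$ that has not yet been observed as a value of $\pi$. At most $2^d/4$ evaluations occur in total. Given the past, each evaluation at a new point therefore returns the current $\zeta$ with probability at most $\frac43 2^{-d}$. Hence each run succeeds with conditional probability at most $\frac43Q2^{-d}\le\frac13$. The procedure inverts $\pi$ with probability at most $3^{-k}$, and so $J3^{-k}\ge1$.
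\end{proof}

\section{An Exponential Gap Between Two Steps and One}
\label{sec:two}
The plants in this section contract only if the input reproduces a sign pattern. The pattern is visible in the state one step before it is needed. When it is needed, only its image under a map $h$ remains.

\subsection{Piecewise-linear building blocks}
Given $h:\Sigma^p\to\Sigma^q$, define $H:\R^p\to\R^q$ by
\[
H(y)=\underline y\,h(\sgn y),
\]
with $H(y)=0$ if $\underline y=0$. This map is piecewise linear and $1$-Lipschitz on each closed orthant, hence $1$-Lipschitz on $\R^p$. For $s\in\R^q$ and $w\in\R^p$, let $\chi(s,w)$ be the positive part of
\[
\min_i\max\big\{\min\{s_i,H_i(w)\},\ \min\{-s_i,-H_i(w)\}\big\}.
\]
Then $\chi$ is $1$-Lipschitz, and
\begin{equation}\label{eq:chi}
\chi(s,w)=
\begin{cases}
\min\{\underline s,\underline w\},&\underline w>0,\ \sgn s=h(\sgn w),\\
0,&\text{otherwise}.
\end{cases}
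\end{equation}

A \emph{word} is a finite sequence of \emph{letters} $\alpha\in\Sigma^p$. We encode a word $\omega$ by the point $a_\omega\in[-1,1]^p$ given by
\[
a_\varnothing=\one,\qquad a_{\alpha\omega}=\alpha\,(3\cdot\one+a_\omega)/4.
\]
Let $\omega^-$ be $\omega$ without its first letter, with $\varnothing^-=\varnothing$, and let $\beta_\omega\in[\frac12,1]$ be the smallest entry of $(3\cdot\one+a_\omega)/4$. Then
\begin{equation}\label{eq:code}
\begin{gathered}
\underline{a_\omega}\ge\tfrac12,\qquad 4|a_\omega|-3\cdot\one=a_{\omega^-},\\
H(a_{\alpha\omega})=\beta_\omega h(\alpha).
\end{gathered}
\end{equation}

\subsection{The plants and the lower bound}
For $x=(r,a,s)\in\R\times\R^p\times\R^q$ and $u\in\R^p$, consider
\begin{equation}\label{eq:plant1}
\begin{aligned}
r^+&=\big(\min\{r,2\underline a\}-2\chi(s,u)\big)_+,\\
a^+&=\big[4|a|-3r\one\big]_{r^+},\qquad s^+=[H(a)]_{r^+}.
\end{aligned}
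\end{equation}
This plant is piecewise linear, positively homogeneous and $7$-Lipschitz. One evaluation requires at most two values of $h$.

\begin{proposition}\label{prop:two}
For every $h$, the linear block feedback $\bu=(0,a(0))$ gives $\norm{x(1)}\le\norm{\xi}$ and $\norm{x(2)}\le\frac12\norm{\xi}$. In particular, $4\norm{x}$ is an fs-CLF of length $2$ for~\eqref{eq:plant1}.
\end{proposition}
\begin{proof}
We always have $\norm{x^+}=r^+\le r_+$. Let $\norm{\xi}=1$ and suppose $r(2)>\frac12$. Then $r(1)>\frac12$, so $\underline{a(0)}>\frac14$. The vector $s(1)$ has signs $h(\sgn a(0))$ and all moduli above $\frac14$. By~\eqref{eq:chi}, $\chi(s(1),a(0))>\frac14$. This gives $r(2)<\frac12$, a contradiction.
\end{proof}

With unit boxes as state and input sets, these plants satisfy the standing assumptions of~\cite{Noroozi2026}. They also have ordinary CLFs of height at most $8$, for example twice the infimum of $\sum_{k\ge0}\norm{x(k)}$ over all inputs. The next lemma shows what any such function must contain. For $\zeta\in\Sigma^q$ and a word $\omega$, put
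\[
X(\zeta,\omega)=(1,a_\omega,\beta_\omega\zeta).
\]

\begin{lemma}\label{lem:decide}
Let $h$ be non-surjective.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $W$ be an ordinary CLF for~\eqref{eq:plant1} of height at most $C$, and let $|\widetilde W-W|\le\frac18$. There are a word $\omega$ of length at most $2C$ and a number $\tau\in\{\frac14,\frac24,\ldots,C+\frac14\}$ such that $\zeta$ lies in the range of $h$ if and only if $\widetilde W(X(\zeta,\omega))\le\tau$.
\item Let a static feedback $\kappa$ settle in $C$ steps. There is a word $\omega$ of length less than $C$ such that $\sgn\kappa(X(\zeta,\omega))$ is a preimage of $\zeta$ for every $\zeta$ in the range of $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The states $X(\zeta,\omega)$ have norm one. By~\eqref{eq:chi} and~\eqref{eq:code}, if $\sgn u$ is not a preimage of $\zeta$, then the successor of $X(\zeta,\omega)$ has $r^+=1$, and
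\begin{equation}\label{eq:forced}
g(X(\zeta,\alpha\omega),u)=X(h(\alpha),\omega).
\end{equation}

For (i), let $W^{\rm in}(\omega)$ be the maximum of $W(X(\zeta,\omega))$ over $\zeta$ in the range of $h$. Let $W^{\rm out}(\omega)$ be the minimum over all other $\zeta$. Set $\omega_0=\varnothing$ and $\omega_{j+1}=\alpha_j\omega_j$, where $h(\alpha_j)$ attains $W^{\rm in}(\omega_j)$. Outside the range of $h$, equation~\eqref{eq:forced} holds for every input. Thus~\eqref{eq:clf} gives
\[
W^{\rm out}(\omega_{j+1})\ge W^{\rm in}(\omega_j)+1.
\]
If $W^{\rm in}(\omega_j)\ge W^{\rm out}(\omega_j)-\frac12$ for all $1\le j\le2C$, then $W^{\rm in}(\omega_{2C})\ge W^{\rm in}(\omega_0)+C\ge C+1$. This contradicts the height bound. Hence some $\omega=\omega_j$ satisfies $W^{\rm out}(\omega)>W^{\rm in}(\omega)+\frac12$. Any multiple $\tau$ of $\frac14$ in $[W^{\rm in}(\omega)+\frac18,W^{\rm in}(\omega)+\frac38]$ has the required property.

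For (ii), suppose that no such word exists. Choose $\alpha_{C-1},\ldots,\alpha_0$ in this order so that $\kappa$ fails to give a preimage at $X_t=X(h(\alpha_t),\alpha_{t+1}\cdots\alpha_{C-1})$. By~\eqref{eq:forced}, the closed loop from $X_0$ visits $X_0,\ldots,X_{C-1}$ and has $r(C)=1$. It does not settle in $C$ steps, a contradiction.
\end{proof}

For a permutation $\pi$ of $\Sigma^d$, define $h_\pi:\Sigma^{2d}\to\Sigma^{2d+1}$ by
\[
h_\pi(\alpha,\iota)=\Big(\pi(\alpha),\ \iota,\ \prod_{i:\,\iota_i=-1}\alpha_i\Big).
\]
The corresponding plants~\eqref{eq:plant1} have $n=4d+2$ and $m=2d$.

\begin{theorem}\label{thm:two}
Suppose that an $(S,T)$-scheme computes an ordinary CLF of height at most $C$ for each of these plants. Then
\begin{equation}\label{eq:two}
(S+1)(T+1)>\frac{2^d}{72\,Cd^2}.
\end{equation}
The same bound holds if it computes, for each plant, a static feedback that settles in $C$ steps.
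\end{theorem}
\begin{proof}
Let $\iota^i\in\Sigma^d$ have its only negative entry in position $i$. For $\zeta\in\Sigma^d$, the point $(\zeta,\iota^i,1)$ lies in the range of $h_\pi$ exactly when the $i$th entry of $\pi^{-1}(\zeta)$ is $1$. By Lemma~\ref{lem:decide}(i), $d$ calls of the scheme determine $\pi^{-1}(\zeta)$ for a suitable triple $(\theta,\omega,\tau)$. With one final evaluation of $\pi$, this is a procedure that inverts $\pi$ with $Q=2dT+1\le2d(T+1)$. The number of triples is $J\le2^{S}2^{4Cd+1}(4C+1)$, so that $1+\log_2J\le9Cd(S+1)$. Lemma~\ref{lem:yao} gives~\eqref{eq:two}.

The point $(\zeta,\one,1)$ has the unique preimage $(\pi^{-1}(\zeta),\one)$. For a static feedback, Lemma~\ref{lem:decide}(ii) therefore inverts $\pi$ with one call, and the same estimates apply.
\end{proof}

\section{Explicit Control Lyapunov Functions for Plants with an Input Register}
\label{sec:formula}
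In~\eqref{eq:plant1} a wrong input leaves no trace. We now show that the conclusion changes if the input is recorded in the state. A plant has an \emph{input register} if
\begin{equation}\label{eq:register}
x=(z,v),\qquad g(x,u)=(f(x),u),\qquad f(0)=0.
\end{equation}
Every plant takes this form when a one-step input delay is included. A plant with a constant input matrix of full column rank takes this form after a linear change of coordinates and a preliminary feedback. No state or input constraints are imposed in this section.

\subsection{Generating a block from one input}
For $0<\eta\le1$, define $\phi(0)=0$ and
\begin{equation}\label{eq:phi}
\phi(y)=\frac4\eta\,y\,\sin\Big(\frac{26}{\eta}\ln|y|\Big),\qquad y\ne0.
\end{equation}
Differentiation shows that $\phi$ is $108/\eta^2$-Lipschitz. We apply $\phi$ componentwise and put
\begin{equation}\label{eq:G}
G(x)=g(x,\phi(v)).
\end{equation}

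\begin{lemma}\label{lem:shadow}
For all real numbers $u_0,\ldots,u_N$ there is $y\in\R$ such that $|\phi^k(y)-u_k|\le\eta\max_j|u_j|$ for $0\le k\le N$.
\end{lemma}
\begin{proof}
Put $R=\max_j|u_j|$. If $R=0$, take $y=0$. Otherwise let $I_k=[u_k-\eta R,u_k+\eta R]\subseteq[-2R,2R]$. One of the two outer quarters of $I_k$ is an interval of length $\eta R/2$ on which $|y|\ge\eta R/2$. On this interval $\ln|y|$ varies by at least $\eta/4$, so the sine in~\eqref{eq:phi} runs through a full period. Hence $\phi(I_k)\supseteq[-2R,2R]$. Set $y_N=u_N$, choose $y_k\in I_k$ with $\phi(y_k)=y_{k+1}$ for $k=N-1,\ldots,0$, and take $y=y_0$.
\end{proof}

The states $g(\xi,u),G(g(\xi,u)),\ldots$ form the trajectory from $\xi$ under the inputs $u,\phi(u),\ldots$. Thus a single input selects, approximately, any desired block.

\subsection{A constructive converse theorem}
\begin{assumption}\label{ass:block}
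The plant has the form~\eqref{eq:register} and $f$ is $L$-Lipschitz, $L\ge1$. There are $M\in\N^*$, $b\ge1$, $0<\mu\le1$ and $0<\rho<1$ such that every $\xi$ admits a block of length $M$ for which
\[
\norm{x(k)}\le b\norm{\xi}\quad(0\le k\le M),\qquad\norm{x(M)}\le\rho\norm{\xi}
\]
hold under all input errors $\norm{e_k}\le\mu\norm{\xi}$.
\end{assumption}

\begin{remark}\label{rem:margin}
If the two inequalities hold without errors, then Assumption~\ref{ass:block} holds with $\mu=(1-\rho)/(2ML^M)$ and with $b+1$ and $(1+\rho)/2$ in place of $b$ and $\rho$. It therefore covers every exponentially stabilizable Lipschitz plant~\eqref{eq:register}.
\end{remark}

\begin{theorem}\label{thm:formula}
Let Assumption~\ref{ass:block} hold. Put $\eta=\mu/b$, $A=bM/(1-\rho)$ and $\lambda=\max\{L,108/\eta^2\}$. Then
\begin{equation}\label{eq:W}
W(x)=\min_{0\le j<M}\Big\{\sum_{k=0}^{j-1}\norm{G^k(x)}+A\norm{G^j(x)}\Big\}
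\end{equation}
is an ordinary CLF of height at most $A$ and slope at most $\Lambda=\lceil A\lambda^M\rceil$. It is computed by a $(0,M-1)$-scheme. Moreover, there is a static feedback $\kappa$ with
\begin{equation}\label{eq:iss}
W(g(x,\kappa(x)+e))\le W(x)-\norm{x}+\Lambda\norm{e}
\end{equation}
for all $x$ and $e$. It has sensitivity at most $2\Lambda$. Its value at $x$ is determined by $M-1$ model evaluations and the block of Assumption~\ref{ass:block} at $x$.
\end{theorem}
\begin{proof}
The term $j=0$ gives $W(x)\le A\norm{x}$. The map $G$ is $\lambda$-Lipschitz and $\lambda\ge2$, so each term in~\eqref{eq:W} has Lipschitz constant at most $(A+1)\lambda^{M-1}\le A\lambda^M$. The same holds for their minimum.

If the minimum is attained at some $j\ge1$, set $\kappa(x)=\phi(v)$. The term $j-1$ in $W(G(x))$ gives $W(G(x))\le W(x)-\norm{x}$.

Otherwise $W(x)=A\norm{x}$. The block of Assumption~\ref{ass:block} at $\xi=x$ satisfies $\norm{u_k}\le\norm{x(k+1)}\le b\norm{x}$. Apply Lemma~\ref{lem:shadow} to each input coordinate. This gives a vector $\kappa(x)$ with $\norm{\phi^k(\kappa(x))-u_k}\le\mu\norm{x}$ for $0\le k<M$. Assumption~\ref{ass:block} and the term $j=M-1$ yield
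\begin{align*}
W(g(x,\kappa(x)))&\le\big((M-1)b+A\rho\big)\norm{x}\\
&=(A-b)\norm{x}\le W(x)-\norm{x}.
\end{align*}
This proves~\eqref{eq:clf}, and~\eqref{eq:iss} follows from the slope bound.

Finally, let $\norm{e(k)}\le\norm{\xi}/(2\Lambda)$. As long as $\norm{x(k)}\ge\norm{\xi}$, the value of $W$ falls by at least $\norm{\xi}/2$ per step. Since $W(\xi)\le\Lambda\norm{\xi}$ and $\norm{x}\le W(x)$, the sensitivity is at most $2\Lambda$.
\end{proof}

\subsection{Separable CLFs and near-optimal feedback on networks}
\label{sec:network}
Let $V^\star(\xi)$ be the infimum of $\sum_{k\ge0}\norm{x(k)}_2^2$ over all inputs. By~\eqref{eq:register}, this cost also charges the inputs. If blocks of length $M$ contract the Euclidean norm by $\rho$ with overshoot $b$, then $V^\star(\xi)\le\Gamma\norm{\xi}_2^2$ with $\Gamma=Mb^2/(1-\rho^2)$.

\begin{theorem}\label{thm:network}
Consider~\eqref{eq:register}, where $f$ is $L$-Lipschitz in the Euclidean norm, $L\ge1$, and $V^\star\le\Gamma\norm{\cdot}_2^2$. For $0<\varepsilon<1$ there are $N\in\N^*$, $\eta\in(0,1]$ and $C$, depending only on $L,\Gamma,\varepsilon$, such that
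\begin{equation}\label{eq:Vhat}
\Vhat(x)=\sum_{k=0}^{N-1}\norm{G^k(x)}_2^2+\Gamma\norm{G^N(x)}_2^2
\end{equation}
has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\norm{x}_2^2\le\Vhat(x)\le C\norm{x}_2^2$ and
\[
\min_u\Vhat(g(x,u))\le\Vhat(x)-(1-\varepsilon)\norm{x}_2^2.
\]
\item Every feedback attaining this minimum has infinite-horizon cost at most $V^\star/(1-\varepsilon)$.
\item Suppose that $x$ consists of states $x_i=(z_i,v_i)$ at the nodes of a graph, where $v_i$ may be absent, and that $f_i$ depends only on node $i$ and its neighbors. Then $\Vhat=\sum_i\Vhat_i$, where $\Vhat_i$ depends only on the nodes within distance $N$ of $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Following $G$ for $N$ steps is one possible control, so $\Vhat\ge V^\star\ge\norm{\cdot}_2^2$. The upper bound in (i) holds because $G(0)=0$ and $G$ is $(L+108/\eta^2)$-Lipschitz. The minimum is attained because $\Vhat(g(x,u))$ is continuous and at least $\norm{u}_2^2$.

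Fix $\xi$. The cost bounds the inputs, so a diagonal subsequence and Fatou's lemma give an optimal trajectory $x(k)$ with inputs $u_k$. Along it,
\[
V^\star(x(k+1))\le(1-1/\Gamma)V^\star(x(k)).
\]
Choose $N$ with $\Gamma^2(1-1/\Gamma)^{N+1}\le\varepsilon/2$. Then $\Gamma\norm{x(N+1)}_2^2\le\frac\varepsilon2\norm{\xi}_2^2$. Lemma~\ref{lem:shadow}, applied to each coordinate, gives $u$ with
\[
\norm{\phi^k(u)-u_k}_2^2\le\eta^2\sum_{j=0}^N\norm{u_j}_2^2\le\eta^2\Gamma\norm{\xi}_2^2
\]
for $k\le N$. Up to time $N+1$, the trajectory under the inputs $\phi^k(u)$ differs from $x(k)$ by at most $\vartheta\norm{\xi}_2$, where $\vartheta=(N+1)L^N\eta\sqrt\Gamma$. Choose $\eta$ with $(N+\Gamma)(2\sqrt\Gamma\vartheta+\vartheta^2)\le\varepsilon/2$. Since $\norm{x(k)}_2\le\sqrt\Gamma\norm{\xi}_2$, we obtain
\begin{equation}\label{eq:greedy}
\Vhat(g(\xi,u))\le V^\star(\xi)-(1-\varepsilon)\norm{\xi}_2^2.
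\end{equation}
Using $V^\star\le\Vhat$ on the right of~\eqref{eq:greedy} proves (i). Using it on the left, for a minimizing input, and summing along the closed loop proves (ii). For (iii), the component of $G^k(x)$ at node $i$ depends only on the nodes within distance $k$ of $i$.
\end{proof}

\begin{remark}
On graphs of bounded degree, the number of nodes in each $\Vhat_i$ is independent of the size of the network. Theorem~\ref{thm:network} is a result about representation. The minimization over $u$ is highly oscillatory, and we do not claim that it is easier than planning a block.
\end{remark}

\section{Necessity of an Exponential Slope}
\label{sec:slope}
Formula~\eqref{eq:W} stores a plan in the fine digits of the input, which makes it steep. We now prove that, in the worst case, every cheap ordinary CLF is steep. The sign pattern is now too long for a single input and has to be entered in pieces.

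\subsection{The plants and their finite-step feedback}
Fix $m\ge2$ and $M\ge4$. Put $P=M-3$ and
\[
d=(m-1)(M-3).
\]
Split each $w\in\R^d$ into pieces $w^1,\ldots,w^P\in\R^{m-1}$. Let $h:\Sigma^d\to\Sigma^d$. The state consists of $z=(r,a,\hat a,s,w)\in\R\times(\R^d)^4$ and the register $v=(c,y)\in\R\times\R^{m-1}$. Hence $n=4d+m+1\le7d$. Define $F=(F_r,F_a,F_{\hat a},F_s,F_w)$ by
\begin{equation}\label{eq:plant2}
\begin{aligned}
F_r&=\big(\min\{r,2\underline a\}-2\chi(s,w)\big)_+,\\
F_a&=\big[4|a|-3r\one\big]_{F_r},\qquad F_{\hat a}=[a]_{F_r},\\
F_s&=\big[[s]_{-c}+[H(\hat a)]_c\big]_{F_r},\\
F_w&=\big[[(w^2,\ldots,w^P,y)]_{-c}\big]_{F_r}.
\end{aligned}
\end{equation}
A positive command $c$ loads a new pattern into $s$ and clears $w$. A negative command retains $s$ and shifts $y$ into $w$.

Let $g_h$ be the plant~\eqref{eq:register} with $f(x)=F(x)-F(-x)$. Since $F=0$ for $r\le0$, we have $f=F$ for $r\ge0$. Thus $g_h$ is odd, piecewise linear, positively homogeneous and $7$-Lipschitz. One evaluation requires at most two values of $h$. Denoting components of $\xi$ by a subscript, we use the linear block feedback
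\begin{equation}\label{eq:block}
\begin{gathered}
u_0=(r_\xi,0),\qquad u_j=(-r_\xi,3a_\xi^j)\quad(1\le j\le P),\\
u_{P+1}=u_{P+2}=0,
\end{gathered}
\end{equation}
which does not depend on $h$.

\begin{proposition}\label{prop:block}
Let $x(0)=\xi+\delta_0$ and
\[
x(k+1)=g_h(x(k),u_k+e_k)+\delta_{k+1},
\]
with the block~\eqref{eq:block} and $\norm{e_k}\le\frac14\norm{\xi}$. Put $D=\sum_{k=0}^M\norm{\delta_k}$. Then
\begin{equation}\label{eq:robust}
\begin{aligned}
\norm{x(k)}&\le4\norm{\xi}+D\qquad(0\le k\le M),\\
\norm{x(M)}&\le\tfrac34\norm{\xi}+5D.
\end{aligned}
\end{equation}
In particular, Assumption~\ref{ass:block} holds with $(L,b,\mu,\rho)=(7,4,\frac14,\frac34)$, the function $16M\norm{x}$ is an fs-CLF of length $M$, and~\eqref{eq:block} has sensitivity at most $M$.
\end{proposition}
\begin{proof}
We have $\norm{f(x)}=|f_r(x)|\le|r|$. Therefore $\norm{z(k)}\le\norm{\xi}+D$. Also $\norm{v(k)}\le4\norm{\xi}+D$ and $\norm{v(M)}\le\frac14\norm{\xi}+D$. This proves the first inequality, and the second if $D\ge\norm{\xi}/16$. By homogeneity it remains to exclude the case $\norm{\xi}=1$, $D<\frac1{16}$ and $\norm{z(M)}>\frac34$.

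In that case $|r_\xi|$, $|r(k)|$ and $|f_r(x(k))|$ exceed $\frac34-D>\frac{11}{16}$ for all $k<M$. The sign of $r$ is then constant, and by oddness we may take it positive. The formula for $F_r$ gives $\underline{a(0)}>\frac{11}{32}$. Put $\alpha=\sgn a(0)$. Then $a_\xi$ has signs $\alpha$ and moduli above $\frac9{32}$. It follows from~\eqref{eq:block} that $c(1)>\frac38$. For $1\le j\le P$ it also follows that $c(j+1)<-\frac38$ and that $y(j+1)$ has signs $\alpha^j$ and moduli above $\frac{17}{32}$.

Thus $\hat a(1)$ has signs $\alpha$ and $s(2)$ has signs $h(\alpha)$. During the next $P$ steps, $s$ is retained and $y(2),\ldots,y(P+1)$ are shifted into $w$. The moduli of $a(0)$ and of these pieces, and all clipping levels which they meet, exceed $\frac{11}{32}$. The perturbations remove at most $D$ from each modulus in total. Hence, at time $P+2=M-1$, we have $\sgn s=h(\alpha)$, $\sgn w=\alpha$ and $\chi(s,w)>\frac9{32}$. This gives $F_r(x(M-1))\le\frac{17}{16}-\frac9{16}=\frac12$, a contradiction.
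\end{proof}

Ordinary CLFs of small slope do exist for these plants.

\begin{proposition}\label{prop:exists}
Every $g_h$ has an ordinary CLF of slope at most $162M$.
\end{proposition}
\begin{proof}
Put $A=32M$ and $\Lambda=2M+5A=162M$. For a block $\bu$ of length $j\ge0$, use the perturbed trajectory of Proposition~\ref{prop:block} with $e_k=0$, and let $\Phi(\xi,\bu)$ be the supremum over $\delta_0,\ldots,\delta_j$ of
\[
2\sum_{k<j}\norm{x(k)}+A\norm{x(j)}-\Lambda\sum_{k\le j}\norm{\delta_k}.
\]
Let $W(\xi)\ge0$ be the infimum of $\Phi(\xi,\bu)$ over all $j$ and $\bu$. A change of $\xi$ can be absorbed into $\delta_0$, so $W$ is $\Lambda$-Lipschitz. The empty block has value $A\norm{\xi}$. By~\eqref{eq:robust}, the block~\eqref{eq:block} has value at most $A\norm{\xi}$. For $\xi\ne0$ we may therefore choose a nonempty block with $\Phi(\xi,\bu)\le W(\xi)+\norm{\xi}$. Restricting the supremum to $\delta_0=0$ gives $\Phi(\xi,\bu)\ge2\norm{\xi}+W(g_h(\xi,u_0))$. This proves~\eqref{eq:clf}. At $\xi=0$ take $u_0=0$.
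\end{proof}

\subsection{From a controller to an inversion algorithm}
For a word $\omega$, let $\xi_\omega$ be the state with $r=1$, $\hat a=a_\omega$, $a=a_{\omega^-}$, $s=w=0$ and $v=0$. Along every trajectory from $\xi_\omega$, the component $r$ is nonnegative and nonincreasing. By~\eqref{eq:code}, as long as $r=1$, each step removes one letter from the words encoded in $\hat a$ and $a$, and $r^+<1$ holds exactly when $\chi(s,w)>0$.

Immediately after a positive command, the state contains no information on the loaded letter except its image under $h$ and two inputs. The following algorithm enumerates these inputs, the rest of the current block and the controller's memory.

\medskip\noindent\textbf{Algorithm 1: Search for a preimage}\par\smallskip
\noindent\textit{Input Data:} A controller of length $K$ with $B$ bits of memory and inputs in a finite set $\Aset\subset\R^m$, a horizon $N$, a word $\omega$, and a target $\zeta\in\Sigma^d$.

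For every $j\in\{1,\ldots,K\}$, every $(u_{-1},u_0,\ldots,u_{j-1})\in\Aset^{j+1}$ and every memory string, do the following.
\begin{enumerate}[label=\arabic*.,leftmargin=1.8em]
\item Let $c$ be the first entry of $u_{-1}$. Modify $\xi_\omega$ by setting $s=[\beta_\omega\zeta]_c$ and $v=u_0$.
\item From this state, simulate $g_h$ under $u_1,\ldots,u_{j-1}$. Continue with the controller, starting a new block with the chosen memory string.
\item Stop after $N$ steps in total, or as soon as $r<1$.
\end{enumerate}
\medskip

\begin{lemma}\label{lem:search}
Suppose that the controller achieves $r(N)<1$ from every $\xi_\omega$. Then there is a word $\omega$ of length less than $N$ such that, for every $\zeta$ in the range of $h$, Algorithm~1 evaluates $h$ at a preimage of $\zeta$.
\end{lemma}
\begin{proof}
Suppose not. Choose $\alpha_{N-1},\ldots,\alpha_0$ in this order so that Algorithm~1 fails for the word $\omega_t=\alpha_{t+1}\cdots\alpha_{N-1}$ and the target $h(\alpha_t)$. Consider the closed loop from $\xi_{\alpha_0\cdots\alpha_{N-1}}$.

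Let $t^*<N$ be the first time with $\chi(s(t^*),w(t^*))>0$. Since $s(0)=0$ and $c(0)=0$, there is a last time $t<t^*$ with $c(t)\ge0$. Equations~\eqref{eq:code} and~\eqref{eq:plant2} show that $x(t+1)$ equals $\xi_{\omega_t}$, except for
\[
s(t+1)=[\beta_{\omega_t}h(\alpha_t)]_{c(t)},\qquad v(t+1)=u(t).
\]
The commands at times $t+1,\ldots,t^*-1$ are negative, so $s(t^*)$ has the signs of $s(t+1)$. Since $s(t^*)\ne0$, we have $c(t)>0$ and $t\ge1$. Moreover,~\eqref{eq:chi} gives $h(\sgn w(t^*))=h(\alpha_t)$.

Let $t+j$, with $1\le j\le K$, be the first multiple of $K$ after $t$. For the word $\omega_t$ and the target $h(\alpha_t)$, one run of Algorithm~1 uses the inputs $u(t-1),\ldots,u(t+j-1)$ and the true memory string at time $t+j$. Since $c(t)$ is the first entry of $u(t-1)$, this run reproduces $x(t+1),\ldots,x(t^*+1)$. Its last step evaluates $h$ at $\sgn w(t^*)$, contradicting the choice of $\alpha_t$.
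\end{proof}

\subsection{The lower bound and the slope threshold}
Given $\Lambda,K\in\N^*$, put
\begin{equation}\label{eq:grid}
\Aset=\Big(\tfrac1{4\Lambda}\mathbb Z\cap[-\Lambda,\Lambda]\Big)^m,\qquad N=2\Lambda+K.
\end{equation}

\begin{lemma}\label{lem:grid}
Suppose that an $(S,T)$-scheme computes for $g_h$ either
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item an fs-CLF of length $K$ and slope at most $\Lambda$, in which case we put $B=0$, or
\item a controller of length $K$ with $B$ bits of memory and sensitivity at most $\Lambda$.
\end{enumerate}
Then an $(S,T')$-scheme with $T'=|\Aset|^K(K+T)$ computes a controller of length $K$, with $B$ bits of memory and inputs in $\Aset$, which achieves $r(N)<1$ from every $\xi_\omega$. The transformation of the scheme does not depend on $h$.
\end{lemma}
\begin{proof}
By rounding we mean rounding each entry away from zero to a multiple of $1/(4\Lambda)$. This preserves signs, including zeros.

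In case (b), round the inputs. As $\norm{\xi_\omega}=1$, the errors are permitted by Definition~\ref{def:controller}(ii). Hence $r(k)<1$ for some $k\le\Lambda$, and $\norm{u(j)}\le\norm{x(j+1)}\le\Lambda$ for $j<k$. Clipping all inputs to $[-\Lambda,\Lambda]$ does not affect this part of the trajectory and gives the required controller.

In case (a), simulate every block in $\Aset^K$. If some block ends with $r<1$, return the first one. Otherwise return the first block which minimizes the computed value of $W$ at the endpoint.

Consider a block boundary $x$ of the resulting closed loop from $\xi_\omega$, with $r=1$ and $W(x)\le\Lambda$, at which the second alternative occurs. Let $\bu$ satisfy~\eqref{eq:clf} at $x$. Then $\norm{u_k}\le\norm{x(k+1)}\le W(x)$, so its rounding $\bu'$ belongs to $\Aset^K$. We compare the two trajectories by induction over the block.

While both have $r=1$, their components $a$ and $\hat a$ coincide. Their commands have the same sign, so the same term of $F_s$ is active in both. The updates of $s$ and $w$ then consist only of shifts and clippings. Hence the two vectors $(s,w,v)$ have the same signs and differ by at most $1/(4\Lambda)$. By~\eqref{eq:chi}, $\chi$ vanishes on one trajectory exactly when it vanishes on the other. Since $\bu'$ keeps $r=1$, so does $\bu$.

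The sum in~\eqref{eq:clf} is therefore at least $K$, and the endpoint under $\bu'$ has $W\le W(x)-K+\frac14$. Allowing for two evaluation errors of $\frac18$, the returned block lowers $W$ by at least $K-\frac12\ge K/2$. Since $0\le W$ and $W(\xi_\omega)\le\Lambda$, such blocks occupy at most $2\Lambda$ steps. The next block gives $r<1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge2$, $M\ge4$ and $d=(m-1)(M-3)$. Suppose that one $(S,T)$-scheme satisfies condition (a) of Lemma~\ref{lem:grid} for $g_\pi$, for every permutation $\pi$ of $\Sigma^d$, or that it satisfies condition (b) for every such plant. Then
\begin{equation}\label{eq:main}
(S+1)(T+1)\,2^B\,(3\Lambda)^{9mK}>\frac{2^d}{d}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:search} and~\ref{lem:grid}, every $\pi$ is inverted by Algorithm~1 for some string $\theta$ and some word of length less than $N$. There are $J\le2^{S+Nd}$ such pairs. The algorithm performs at most $2^{B+1}|\Aset|^{K+1}$ runs. Each run uses at most $N(T'+1)$ model evaluations, so we may take $Q=2^{B+2}|\Aset|^{K+1}N(T'+1)$. We have $1+\log_2J\le2Nd(S+1)$ and $T'+1\le2K|\Aset|^K(T+1)$. Lemma~\ref{lem:yao} gives
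\[
2^d<d\,2^B(S+1)(T+1)\cdot64KN^2|\Aset|^{2K+1}.
\]
By~\eqref{eq:grid}, $N\le3\Lambda K$ and $|\Aset|=(8\Lambda^2+1)^m\le(3\Lambda)^{2m}$. Since $m\ge2$, we also have $64K^3\le81^K\le(3\Lambda)^{2mK}$ and $2+2m(2K+1)\le7mK$. This proves~\eqref{eq:main}.
\end{proof}

Combining the upper and lower bounds gives the following threshold.

\begin{corollary}\label{cor:threshold}
Consider the plants $g_\pi$, where $\pi$ ranges over the permutations of $\Sigma^d$, and recall that $d\ge n/7$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A $(0,0)$-scheme computes an fs-CLF of length $M$ and slope $16M$, and a controller of length $M$ and sensitivity at most $M$.
\item If a scheme computes for all these plants ordinary CLFs of slope at most $\Lambda$, or static feedbacks of sensitivity at most $\Lambda$, and if $3\Lambda\le2^{(M-3)/36}$, then
\[
(S+1)(T+1)>2^{d/2}/d.
\]
\item A $(0,M-1)$-scheme computes ordinary CLFs of slope at most $2^{17M}$. Another computes static feedbacks of sensitivity at most $2^{17M+1}$.
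\item Ordinary CLFs of slope at most $162M$ are computed by a $(d2^d,0)$-scheme and by a $(0,2^d)$-scheme.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (i) is Proposition~\ref{prop:block}. For (ii), apply~\eqref{eq:main} with $K=1$, $B=0$ and $(3\Lambda)^{9m}\le2^{m(M-3)/4}\le2^{d/2}$. For (iii), apply Theorem~\ref{thm:formula} with the block~\eqref{eq:block}, $A=16M\le4^M$ and $\lambda=108\cdot16^2<2^{15}$. The function in Proposition~\ref{prop:exists} is determined by the table of $\pi$. This table can be stored in $d2^d$ bits. It can also be read from $F_s$ at the states with $r=c=1$, $a=\one$, $s=w=0$ and $\hat a\in\Sigma^d$. This proves (iv).
\end{proof}

Thus an ordinary CLF for these plants must be exponentially large, exponentially slow or exponentially steep, and any one of the three suffices. The slope bounds in (ii) and (iii) match up to the constant in the exponent because $\mu$ is fixed. For the small value of $\mu$ in Remark~\ref{rem:margin}, Theorem~\ref{thm:formula} gives slope $2^{O(M^2)}$, and we do not prove a matching bound.

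\begin{remark}
Take $m=2$, so that $n=4M-9$, and let $\Lambda$ be polynomial in $n$. Then~\eqref{eq:main} gives $(S+1)(T+1)\ge2^{n/4-o(n)}$ for every length $K=o(M/\log M)$ and every memory size $B=o(n)$. Keeping a plan between samples, as in~\cite{Noroozi2026} or in warm-started predictive control~\cite{Scokaert1999}, can therefore save exponential effort under exact state measurement.
\end{remark}

\begin{remark}
Let $\Vhat\ge0$ be a $\Lambda$-Lipschitz approximate value function with $\Vhat(0)=0$. Suppose that at each state some input satisfies the relaxed Bellman inequality
\[
\norm{x}+\Vhat(g(x,u))\le\Vhat(x)+\tfrac12\norm{x}.
\]
Then $2\Vhat$ is an ordinary CLF, and Theorem~\ref{thm:main} applies with slope $2\Lambda$. The theorem also bounds the amount of training data. A deterministic training method which evaluates $g_\pi$ at $E$ points can be replayed from $2dE$ bits. It is covered with $S=2dE$, however many real parameters it fits.
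\end{remark}

\section{Plants Given by Rectified-Linear-Unit Networks}
\label{sec:relu}
The preceding lower bounds give access to the plant through evaluations. Under a standard hypothesis, a gap persists when the plant has a short description that is fully known.

Let $h$ be computed by a Boolean circuit. Replace its AND, OR and NOT gates by $\min$, $\max$ and negation, and apply it to $[y]_{\underline y}$. Every gate then takes a value $\pm\underline y$, and the output is $H(y)$. Consequently,~\eqref{eq:plant1} and $g_h$ are computed exactly by rectified-linear-unit (ReLU) networks of size polynomial in $n$ and the size of the circuit.

We call a sequence of CLFs \emph{efficient} if it is evaluated at rational points, to within $1/8$, by a deterministic algorithm with polynomially many precomputed bits and running time polynomial in $n$ and the length of the argument. Efficient feedbacks are defined in the same way, with exact rational outputs.

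\begin{theorem}\label{thm:np}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There are two sequences of $7$-Lipschitz plants, given by ReLU networks of polynomial size, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For the first, $4\norm{x}$ is an fs-CLF of length $2$ with a linear block feedback. There is no efficient sequence of ordinary CLFs of polynomial height, and none of static feedbacks that settle in polynomially many steps.
\item The second has the form~\eqref{eq:register} with two inputs, and $16M\norm{x}$ is an fs-CLF of length $M=(n+9)/4$ with a linear block feedback. There is no efficient sequence of ordinary CLFs of polynomial slope, and none of static feedbacks of polynomial sensitivity.
\end{enumerate}
\end{theorem}
\begin{proof}
For each formula length, let $h:\Sigma^d\to\Sigma^d$ map an encoded 3-CNF formula and a truth assignment to the same formula, its truth value under the assignment, and at least one constant padding symbol. This map has polynomial-size circuits and is not surjective. A formula is satisfiable exactly when its encoding, followed by the value true and the padding, lies in the range of $h$.

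For (i), use~\eqref{eq:plant1} and Proposition~\ref{prop:two}. Add the word and the threshold of Lemma~\ref{lem:decide} to the precomputed bits. One evaluation of the CLF then decides satisfiability. So does one evaluation of the feedback, followed by a check of the proposed preimage. The argument $X(\zeta,\omega)$ has polynomial length. In either case $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For (ii), use $g_h$ with $m=2$ and Proposition~\ref{prop:block}. For $K=1$ and polynomial $\Lambda$, both $|\Aset|$ and $N$ in~\eqref{eq:grid} are polynomial. Add the word of Lemma~\ref{lem:search} to the precomputed bits, and run Algorithm~1 with the controller constructed in Lemma~\ref{lem:grid}. Each run stops when $r$ first falls below one, so all state coordinates encountered are rational numbers with $O(N+\log\Lambda)$ bits. The algorithm therefore takes polynomial time. It finds a preimage exactly when the formula is satisfiable, and again $\mathrm{NP}\subseteq\mathrm{P/poly}$.
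\end{proof}

\begin{thebibliography}{99}
\bibitem{Noroozi2026} N. Noroozi, ``Stability-by-construction approximate dynamic programming via finite-step control Lyapunov functions,'' arXiv preprint, Nov. 2026.
\bibitem{Geiselhart2014} R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Syst. Control Lett.}, vol. 70, 2014.
\bibitem{Noroozi2020} N. Noroozi, R. Geiselhart, L. Gr\"une, and F. R. Wirth, ``Control of discrete-time nonlinear systems via finite-step control Lyapunov functions,'' \emph{Syst. Control Lett.}, vol. 138, 2020, arXiv:1908.09660.
\bibitem{Kellett2004} C. M. Kellett and A. R. Teel, ``Discrete-time asymptotic controllability implies smooth control-Lyapunov function,'' \emph{Syst. Control Lett.}, vol. 52, 2004.
\bibitem{Gruene2021} L. Gr\"une, ``Computing Lyapunov functions using deep neural networks,'' \emph{J. Comput. Dyn.}, vol. 8, 2021.
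\bibitem{SperlCLF} M. Sperl, J. Mysliwitz, and L. Gr\"une, ``On the existence and neural network representation of separable control Lyapunov functions,'' \emph{Automatica}, 2025.
\bibitem{Sperl2025} M. Sperl, L. Saluzzi, D. Kalise, and L. Gr\"une, ``Separable approximations of optimal value functions and their representation by neural networks,'' arXiv:2502.08559, 2025.
\bibitem{GrueneSperl2026} L. Gr\"une and M. Sperl, ``Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems,'' arXiv:2602.05020, 2026.
\bibitem{Gruene2025} L. Gr\"une, K. Kleinberg, T. Kruse, and M. Sperl, ``Convexity and strict convexity for compositional neural networks in high-dimensional optimal control,'' arXiv:2511.05339, 2025.
\bibitem{Chow1989} C.-S. Chow and J. N. Tsitsiklis, ``The complexity of dynamic programming,'' \emph{J. Complexity}, vol. 5, 1989.
\bibitem{Blondel2000} V. D. Blondel and J. N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol. 36, 2000.
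\bibitem{Ahmadi2016} A. A. Ahmadi and R. M. Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol. 21, 2016.
\bibitem{Dong2020} K. Dong, Y. Luo, T. Yu, C. Finn, and T. Ma, ``On the expressivity of neural networks for deep reinforcement learning,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2020.
\bibitem{Backstrom2012} C. B\"ackstr\"om and P. Jonsson, ``Algorithms and limits for compact plan representations,'' \emph{J. Artif. Intell. Res.}, vol. 44, 2012.
\bibitem{Yao1990} A. C.-C. Yao, ``Coherent functions and program checkers,'' in \emph{Proc. 22nd ACM Symp. Theory Comput.}, 1990.
\bibitem{Siegelmann1995} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, vol. 50, 1995.
\bibitem{Hayes1993} S. Hayes, C. Grebogi, and E. Ott, ``Communicating with chaos,'' \emph{Phys. Rev. Lett.}, vol. 70, 1993.
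\bibitem{Scokaert1999} P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
\end{thebibliography}

\end{document}
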